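# ADAM HAS A WIDTH FLOOR: THE WIDTH–HORIZON THRESHOLD FOR NORMALIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On fan-in-scaled normalized networks, Adam is known to reach gradient norm $O(T^{-1/4})$ in $T$ steps if the width $n$ is at least of order $\sqrt T$. We determine what happens when training lasts longer. In the same hyperparameter regime, with fixed stabilizer $\epsilon$, fixed $\beta_2>1/2$ and depth $K\ge3$, progress stops in the worst case. For $T\ge n^2$, the best gradient norm attainable without a loss spike is $n^{-1/2}$, up to powers of $\log T$. Thus the width condition is sharp up to logarithms, and on one fixed tanh network with one fixed data distribution Adam has no polynomial rate. The cause is Adam's own denominator: the later layers grow, amplify the first layer's gradient noise, and freeze that layer. Increasing $\epsilon$ with $T$ removes the floor and gives the rate $T^{-1/(4K)}$ at every width. Finally, the best width-uniform rate from $N$ samples is $\widetilde\Theta(N^{-1/(2K)})$, and Adam with sample reuse attains it.

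## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is the usual optimizer for deep networks with LayerNorm or RMSNorm (Ba et al., 2016; Zhang & Sennrich, 2019). Its convergence theory, however, mostly assumes smoothness and noise constants that hold on the whole parameter space. For a network, these quantities grow with the weights.

Anonymous (2027) address this for fan-in-scaled normalized networks. Writing Adam as magnitude-weighted sign descent, they prove a $T^{-1/4}$ rate with a width-independent constant, provided that $n\gtrsim\sqrt T$. That condition keeps the weights in a region where the constants are uniform. It looks technical, since one expects any fixed network to be trainable with a small enough step and enough time. We ask:

*Does Adam keep converging on a network of width $n$ when the horizon exceeds $n^2$?*

In the worst case it does not. Table 1 summarizes the results.

**Table 1:** Gradient-norm bounds at depth $K$, width $n$ and fixed confidence. $T$ counts steps and $N$ counts samples. The success criterion is defined in Section 3.3.

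| Reference | Method | Width | Bound |
|---|---|---|---|
| Anonymous (2027) | Adam, fixed $\epsilon$ | $n\gtrsim\sqrt T$ | $O(T^{-1/4})$ |
| Corollary 4.2(a) | Adam, fixed $\epsilon$ | any | $O(T^{-1/4}+n^{-1/2})$ |
| Theorem 4.3 | Adam, fixed $\epsilon$, $K\ge3$ | any | $\widetilde\Omega(n^{-1/2})$ |
| Corollary 4.2(b) | Adam, growing $\epsilon$ | any | $O(T^{-1/(4K)})$ |
| Theorem 5.1 | best algorithm | worst width | $\widetilde\Theta(N^{-1/(2K)})$ |

- **A sharp width–horizon threshold.** Beyond $T=n^2$, we prove upper and lower bounds of order $n^{-1/2}$ that match up to logarithms. The lower bound covers every learning rate allowed by Anonymous (2027). Its problem instance depends on neither $T$ nor the learning rate.
- **A failure caused by update magnitudes.** The label noise in our example is symmetric, and the momentum in the stalled direction never has the wrong sign. Only the magnitude of the update fails.
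- **The optimal width-uniform exponent.** Without a width condition, a gradient of norm $\eta$ costs $\widetilde\Theta(\eta^{-2K})$ samples. The familiar $\eta^{-4}$ is correct at depth two and at no greater depth.

## 2 RELATED WORK

**Convergence on networks.** The closest work is Anonymous (2027), whose network family and hyperparameter regime we adopt. Our upper bound uses momentum tracking, as they and Li et al. (2023) do. Wang (2026) and Mu & Klabjan (2026) study gradient descent under smoothness that is polynomial in the weights. Mu & Klabjan obtain the degree $2K-2$ that also appears in Lemma A.1, and a deterministic rate stated as $O(T^{-1/K})$. Arora et al. (2019) obtain rates for exactly scale-invariant weights. Tanh blocks do not have that invariance.

**Non-convergence of Adam.** Reddi et al. (2018) and Dereich et al. (2025) exhibit failures caused by asymmetric noise. Zhang et al. (2022) stress that the former example is chosen after the hyperparameters. These biases vanish when $1-\beta_1=T^{-1/2}$: Adam then converges on every smooth, lower-bounded problem with bounded variance (Anonymous, 2027). Our failure occurs in that regime.

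**Lower bounds.** Arjevani et al. (2023) prove that $\eta^{-4}$ stochastic gradients are optimal for globally smooth problems. We take the class of zero-respecting algorithms from Carmon et al. (2020). Scalar chains appear as hard instances in Shamir (2019), and weight growth on separable data is classical (Soudry et al., 2018). Section 5 also uses Le Cam's two-point method (Tsybakov, 2009) and uniform convergence of gradients (Mei et al., 2018).

## 3 PRELIMINARY

### 3.1 NOTATION

The objective is $F(\theta)=\mathbb E f(\theta;x,y)$, and $\|\cdot\|$ is the Euclidean norm on all parameters. Positive constants $c,C$ may change between lines. They never depend on $n$, $T$, $N$ or the learning rate.

### 3.2 DETAILS OF ADAM

Let $g_t$ be the gradient at $\theta_t$ on one fresh example. With full bias correction,
$$
\theta_{t+1}=\theta_t-\gamma\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad
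\hat m_t=\sum_{k\le t}p_{t,k}g_k,\qquad p_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t}.
$$
Here $\hat v_t$ is the corresponding average of $g_k^2$ with a parameter $\beta_2\in[0,1)$. Throughout,
$$
\delta:=1-\beta_1=T^{-1/2},\qquad 0<\alpha:=\gamma/\epsilon\le\delta. \tag{1}
$$
This contains the choices in the network theorem of Anonymous (2027). We often use $p_{t,k}\le(\delta+1/t)\beta_1^{t-k}$.

### 3.3 ASSUMPTIONS AND CONDITIONS

**Assumption A [Network].** The depth $K\ge2$ and the input and output dimensions are fixed. Hidden layers have width $n$, inputs satisfy $\|x\|\le1$, and
$$
a_1=W_1x,\qquad h_\ell=\mathcal N(\phi(a_\ell)),\qquad a_{\ell+1}=W_{\ell+1}h_\ell/\sqrt n .
$$
The activation $\phi\in C^2$ has bounded first and second derivatives. The map $\mathcal N(u)=u/\sqrt{\varepsilon_{\rm N}+\|u\|^2/n}$, with $\varepsilon_{\rm N}>0$, is RMSNorm. LayerNorm, which centers $u$ first, is also allowed. The loss is softmax cross-entropy on $a_K$.

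**Assumption B [Initialization].** At $\theta_1$, all sample losses are at most $\Delta$, and $\|W_\ell\|_{\rm op}\le M_0\sqrt n$ for $\ell\ge2$.

**Success.** Let $\mathcal S_T(\eta)$ be the event
$$
\frac1T\sum_{t\le T}\|\nabla F(\theta_t)\|\le\eta
\qquad\text{and}\qquad
\max_{t\le T}F(\theta_t)\le F(\theta_1)+0.01 .
$$
Likewise, a point $\theta$ is *$\eta$-acceptable* if $\|\nabla F(\theta)\|\le\eta$ and $F(\theta)\le F(\theta_1)+0.01$. Some condition on the loss is needed, because the all-zero tanh network is stationary for every distribution.

## 4 MAIN RESULTS: TRAINING BEYOND THE WIDTH–HORIZON THRESHOLD

We start with a guarantee that holds at every width. Put $G_R=C_0(1+R/\sqrt n)^{K-1}$, with $C_0$ from Lemma A.1.

**Theorem 4.1.** *Assume A and B, and fix $\rho,\kappa\in(0,1)$. There are $c,C$, independent of $\epsilon$ and $\beta_2$, with the following property. Let $R>0$ satisfy*
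$$
R(1+R/\sqrt n)^{K-1}\le2^{K-1}T^{1/4}, \tag{2}
$$
*and take $\alpha=cR^2/T$. Then (1) holds. With probability at least $1-\rho$, all iterates satisfy $\|\theta_t-\theta_1\|\le R$ and $F(\theta_t)\le F(\theta_1)+\kappa$, and*
$$
\frac1T\sum_{t\le T}\|\nabla F(\theta_t)\|^2\le\frac{C}{R^2}\Big(1+\frac{G_R}{\epsilon}\Big).
$$

**Corollary 4.2.** *For every $n$ and $T\ge2$, the event $\mathcal S_T(\eta)$ has probability at least $1-\rho$ in both of the following cases.*

*(a) The stabilizer $\epsilon$ is fixed, $R=\min\{T^{1/4},\sqrt n\}$, and $\eta=C_\epsilon(T^{-1/4}+n^{-1/2})$.*

*(b) $R=\min\{T^{1/4},\sqrt n\,(T/n^2)^{1/(4K)}\}$, $\epsilon=G_R$, and*
$$\eta=C\big(T^{-1/4}+n^{-\frac{K-1}{2K}}\,T^{-\frac1{4K}}\big).$$

Both radii satisfy (2), so the corollary follows by Cauchy–Schwarz. Our main theorem shows that the term $n^{-1/2}$ in (a) is necessary.

**The instance.** Take two inputs, two classes $y=\pm1$, $\phi=\tanh$, and RMSNorm with $\varepsilon_{\rm N}=1$. Let $x_\pm=(1,\pm1)/\sqrt2$. The distribution $\mathcal D_\mu$ produces:

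- with probability $1/2$, the *noisy* example $x=x_-$, with $\mathbb Ey=\mu$;
- with probability $\pi_j$, the *clean* example $x=2^{-j}x_+/\sqrt n$, $y=1$. Here $\pi_0=0.49$ and $\pi_j=0.01/(j(j+1))$ for $j\ge1$.

For a constant $w_0\ge10$, initialize the first row of $W_1$ to $w_0\sqrt n\,x_+$. Set the $(1,1)$ entries of $W_2,\dots,W_{K-1}$ to $w_0\sqrt n$, and the first column of $W_K$ to $w_0\sqrt n\,(1,-1)$. All other entries are zero. Assumptions A and B hold uniformly in $n$, and the initial logits are bounded by $w_0$.

**Theorem 4.3 (Width floor).** *Fix $K\ge3$, $\epsilon>0$ and $\beta_2\in(1/2,1)$. There are $w_0,T_0,C$ such that, for all $n\ge1$, all $T\ge T_0$ and every learning rate in (1), Adam on $\mathcal D_0$ satisfies*
$$
\mathbb P\Big(\mathcal S_T\big(n^{-1/2}(\log T)^{-2K-8}\big)\Big)\le\frac{C}{\log^2T}.
$$
*Suppose in addition that*
$$
\alpha\,(1+\alpha T/n)^{(K-1)/2}\le\delta\,(\log T)^{-6}. \tag{3}
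$$
*Then no condition on the loss is needed: with probability at least $1-C/\log^2T$, every iterate has $\|\nabla F(\theta_t)\|\ge n^{-1/2}(\log T)^{-7}$.*

In particular, success at accuracy $O(T^{-1/4})$ requires $n\ge\sqrt T/(\log T)^{4K+17}$ for large $T$.

At fixed $n$, the ratio $\alpha=\gamma/\epsilon$ used in Corollary 4.2(b) satisfies (3) for large $T$. With that same ratio and on the same problem, Adam converges polynomially when $\epsilon=G_R$ and at best logarithmically when $\epsilon$ is fixed.

**Why the first layer freezes.** The following description ignores logarithms; the proof is in Appendix C. Measure time by $s=\alpha t/n$. Some clean scale is always too small to be classified confidently, so each later layer grows like $s^{1/2}$. The first layer's gradient noise is the product of those layers, $s^{(K-1)/2}$, and Adam divides by it. The total effective training time of the first layer is therefore
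$$\int_1^\infty s^{-(K-1)/2}\,ds .$$
This is finite for $K\ge4$ and diverges only logarithmically for $K=3$. Meanwhile, the first layer's true gradient stays of order $n^{-1/2}$.

**Parameter scope.** Theorem 4.3 is a worst-case result with a sparse initialization. It makes no claim about Gaussian initialization, weight decay, learning-rate schedules, or parameters outside (1).

## 5 OPTIMAL WIDTH-UNIFORM RATES UNDER MODEL SCALING

We now allow any algorithm that receives $N$ samples and reuses them freely. It is *zero-respecting* if each entry that is zero initially stays zero until some computed sample gradient is nonzero there. Adam and SGD are zero-respecting under all schedules and batch sizes.

**Theorem 5.1.** *Let $K\ge2$ and $N\ge3$.*

*(a) Under A and B, at every width, Adam with sample reuse and at most $N^2$ steps returns a $C(\log N/N)^{1/(2K)}$-acceptable point with probability at least $0.9$.*

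*(b) Fix $A\ge3$ and use the instance of Section 4 with $w_0=10$. Consider a zero-respecting algorithm whose output entries are at most $\sqrt nN^A$ in absolute value. For some $\mu\in\{0,0.01/\sqrt N\}$, its output on $\mathcal D_\mu$ is $\eta$-acceptable with probability at most $0.51$, where*
$$
\eta=c\,(\log N)^{-2}\,n^{-\frac{K-1}{2K}}N^{-\frac1{2K}} .
$$

**Interpretation.** At every fixed width, the optimal exponent for zero-respecting methods is $1/(2K)$. When $n=1$, no initial entry is zero, so every algorithm is zero-respecting. Hence $1/(2K)$ is the optimal width-uniform exponent among all algorithms with polynomially bounded outputs.

## 6 CONCLUSION

The condition $n\gtrsim\sqrt T$ marks a real limit of Adam with a fixed stabilizer. Past it, the worst-case gradient norm is set by the width, and longer training gains only logarithmic factors. A growing stabilizer restores polynomial convergence, but the exponent must then decrease with depth. For single-pass Adam with a tuned stabilizer, our bounds place that exponent between $1/(4K)$ and $1/(2K)$; we have not determined it exactly.

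# APPENDIX

## A PROOF OF THEOREM 4.1

Let $B_R$ be the closed ball of radius $R$ around $\theta_1$.

**Lemma A.1.** *There is $C_0\ge1$ such that $\|\nabla f\|\le G_R$ and $\|\nabla^2f\|_{\rm op}\le G_R^2$ on $B_R$.*

*Proof.* We have $\|h_\ell\|\le\sqrt n$. Write $\mathcal N(u)=\sqrt n\,Q(u/\sqrt n)$ with $Q(u)=u/\sqrt{\varepsilon_{\rm N}+\|u\|^2}$. The first two derivatives of $Q$ have dimension-free bounds. So do those of $\mathcal N\circ\phi$, with or without centering.

Put $M=1+M_0+R/\sqrt n$. Differentiation in $\theta$ gives $\|Da_1\|\le1$, $D^2a_1=0$, and
$$
\begin{aligned}
\|Dh_\ell\|&\le C\|Da_\ell\|,&\|D^2h_\ell\|&\le C(\|Da_\ell\|^2+\|D^2a_\ell\|),\\
\|Da_{\ell+1}\|&\le1+M\|Dh_\ell\|,&\|D^2a_{\ell+1}\|&\le2\|Dh_\ell\|+M\|D^2h_\ell\|.
\end{aligned}
$$
By induction, $\|Da_\ell\|\le CM^{\ell-1}$ and $\|D^2a_\ell\|\le CM^{2\ell-2}$. Cross-entropy has bounded first and second derivatives in $a_K$. □

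*Proof of Theorem 4.1.* Write $G=G_R$ and
$$
U_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad P_t=\langle\hat m_t,U_t\rangle\ge\epsilon\|U_t\|^2,\qquad e_t=\hat m_t-\nabla F(\theta_t).
$$
By (2), a small enough $c$ ensures $\alpha G^2\le\rho\kappa\delta/6$ and $\alpha G\le R/2$. In particular, (1) holds.

**The noise term.** Let $\zeta_k=(g_k-\nabla F(\theta_k))\mathbf 1\{\theta_k\in B_R\}$ and $Z=\sum_{t\le T}\|\sum_kp_{t,k}\zeta_k\|^2$. Orthogonality of martingale differences gives
$$\mathbb EZ\le G^2\sum_{t\le T}(\delta+1/t)\le3G^2/\delta .$$
Thus $2\alpha Z\le\kappa$ with probability at least $1-\rho$. We work on this event.

**Descent and containment.** Suppose $\theta_1,\dots,\theta_t\in B_{R/2}$. The next step has length at most $\alpha G$, so $\theta_{t+1}\in B_R$. For $s\le t$, smoothness and Young's inequality give
$$
F(\theta_{s+1})-F(\theta_s)\le-\gamma P_s+\gamma\|e_s\|\|U_s\|+\tfrac12G^2\gamma^2\|U_s\|^2\le-\tfrac\gamma2P_s+\alpha\|e_s\|^2 .
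$$
Since $\sum_{k\le i}p_{s,k}\le\beta_1^{s-i}$,
$$
\|e_s\|\le\Big\|\sum_kp_{s,k}\zeta_k\Big\|+G^2\gamma\sum_{i<s}\beta_1^{s-i}\|U_i\| .
$$
Young's convolution inequality then yields
$$
\alpha\sum_{s\le t}\|e_s\|^2\le2\alpha Z+2\Big(\frac{\alpha G^2}\delta\Big)^2\gamma\sum_{s\le t}P_s\le\kappa+\frac\gamma4\sum_{s\le t}P_s .
$$
Therefore $F(\theta_{t+1})+\frac\gamma4\sum_{s\le t}P_s\le F(\theta_1)+\kappa$. As $F\ge0$,
$$
\|\theta_{t+1}-\theta_1\|^2\le\alpha T\gamma\sum_{s\le t}P_s\le4cR^2(\Delta+1)\le R^2/4
$$
for small $c$. This closes the induction and proves the loss bound.

**The gradient norm.** Every denominator is at most $\epsilon+G$, so $\|\nabla F(\theta_t)\|^2\le2(\epsilon+G)P_t+2\|e_t\|^2$. The sum over $t$ is at most $C(1+G/\epsilon)/\alpha$. Divide by $T$. □

## B THE LANDSCAPE OF THE INSTANCE

Let $\mathcal C$ be the subspace in which only the initially nonzero entries may be nonzero. Sample gradients at points of $\mathcal C$ lie in $\mathcal C$. Indeed, only the first neuron of each hidden layer has a nonzero activation, and the RMSNorm Jacobian at such a vector is diagonal. Hence only that neuron receives a backpropagated signal.

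On $\mathcal C$, write the first row of $W_1$ as $V_1x_++bx_-$. For $1<\ell<K$, let $V_\ell$ be the $(1,1)$ entry of $W_\ell$. Let $V_K$ be half the difference of the two active entries of $W_K$. Put $w_\ell=V_\ell/\sqrt n$ and
$$
\psi(a)=\frac{\tanh a}{\sqrt{1+\tanh^2(a)/n}},\qquad
H(a)=2w_K\psi\big(w_{K-1}\psi(\cdots w_2\psi(a))\big),\qquad J=2|w_2\cdots w_K| .
$$
The function $\psi$ is odd and increasing, is concave on $[0,\infty)$, and satisfies $\psi'(0)=1$ and $\frac12\le\psi(1)\le\psi(\infty)\le1$.

The logit difference is $H(2^{-j}w_1)$ on the $j$th clean example and $z:=H(b)$ on the noisy example. The loss at margin $u$ is $\mathcal L(u)=\log(1+e^{-u})$. Write $F_\mu$ for the objective under $\mathcal D_\mu$. Then
$$
\partial_bF_\mu=\tfrac14\big(\tanh(z/2)-\mu\big)H'(b). \tag{4}
$$
Define
$$\mathcal R=\{\theta\in\mathcal C:H(w_1)\ge2,\ |z|\le1\},\qquad q_\ell=-V_\ell\,\partial_{V_\ell}f .$$

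**Lemma B.1.** *Let $0\le\mu\le0.01$.*

*(a) If $\theta\in\mathcal C$ and $F_\mu(\theta)\le F_\mu(\theta_1)+0.01$, then $\theta\in\mathcal R$.*

*(b) On $\mathcal R$, we have $J\ge2$, $\ \|\nabla F_0\|\ge cJ|z|$, and*
$$
\max\{2^{-K},1-Kz^2\}\,J\le|H'(b)|\le J,\qquad 2^{-K}J|b|\le|z|\le J|b| .
$$

*(c) On $\mathcal R$, clean examples have $0\le q_1\le q_\ell\le1$. Noisy examples have $q_1=0$ and $|q_\ell|\le|z|$.*

*(d) Let $\theta\in\mathcal R$ and $\lambda\ge1$, and suppose that all $|w_\ell|\le e^{A\lambda}$. Then, with $c=c(K,A)$,*
$$
\mathbb Eq_1\ge c\lambda^{-2},\qquad\|\nabla F_\mu\|\ge\frac{c\lambda^{-2}}{1+|V_\ell|}\quad(1\le\ell\le K).
$$

*Proof.* (a) If all $w_\ell\ge w\ge2$, then $H(w_1)\ge w$. Consequently $F_\mu(\theta_1)\le\frac12\log2+0.007$. The hypothesis therefore implies
$$
\tfrac12\big[\log\cosh(z/2)-\mu z/2\big]+0.49\,\mathcal L(H(w_1))\le0.017 .
$$
The first term exceeds $0.05$ when $|z|\ge1$. So $|z|<1$, and that term is at least $-0.0025$. Thus $\mathcal L(H(w_1))<0.04<\mathcal L(2)$.

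For the remaining parts we may assume that all $w_\ell>0$. Negating a neuron's incoming and outgoing weights changes none of the claims.

(b) Since $|H(a)|\le J|\psi(a)|$, we have $2\le\sup H\le J$. On the noisy example, let $t_\ell=|\tanh a_\ell|$, where $a_\ell$ now denotes the active preactivation. Then $|\psi(a_\ell)|\ge t_\ell\psi(\infty)$. Concavity of the subsequent layers gives $|z|\ge t_\ell\sup H$, so $t_\ell\le|z|/2\le1/2$. Hence
$$
\psi'(a_\ell)=(1-t_\ell^2)(1+t_\ell^2/n)^{-3/2}\ge\max\{1/2,\,1-z^2\}.
$$
Multiplying over the layers bounds $H'(b)$. Concavity of $H$ gives the bounds on $z$, and (4) gives the gradient bound.

(c) The logarithmic derivative of the logit difference with respect to $\log V_\ell$ is
$$\prod_{i=\ell}^{K-1}\frac{a_i\psi'(a_i)}{\psi(a_i)},$$
and every factor lies in $[0,1]$. The exception is $\ell=1$ on the noisy example, where the derivative is zero. Now use $|\mathcal L'|\le1$, and $0\le-u\mathcal L'(u)\le1$ for $u\ge0$.

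(d) The function $\Theta=\mathcal L\circ H$ is convex on $[0,\infty)$. At $a=2^{-j}w_1$, this gives $q_1=-a\Theta'(a)\ge\Theta(a)-\Theta(2a)$. Choose $j_*=O(\lambda)$ with $2^{-j_*}w_1J\le1$. Summing over $1\le j\le j_*$,
$$
\mathbb Eq_1\ge\pi_{j_*}\big(\mathcal L(1)-\mathcal L(2)\big)\ge c\lambda^{-2}.
$$
The noisy example contributes at most $\frac14|\tanh(z/2)-\mu|\le2^K|\partial_bF_\mu|$ in absolute value to $\mathbb Eq_\ell$. Therefore
$$\mathbb Eq_1\le|V_\ell\,\partial_{V_\ell}F_\mu|+2^K|\partial_bF_\mu|\le C(1+|V_\ell|)\|\nabla F_\mu\|.\qquad\square$$

## C PROOF OF THEOREM 4.3

Set $F=F_0$ and
$$
\lambda=\log T,\qquad\tau=\lceil\sqrt T\rceil,\qquad X=\alpha T/n,\qquad\bar J=(1+X)^{(K-1)/2}.
$$
Note that $\alpha\tau\le2$. Constants may depend on $K,\epsilon,\beta_2$. Until $w_0$ is fixed in C.3, dependence on it is displayed. We always take $T$ large in terms of these four quantities.

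### C.1 THE REDUCED DYNAMICS AND A GOOD EVENT

Adam stays in $\mathcal C$. Every input is a multiple of $x_+$ or $x_-$, so the two active entries of $W_1$ always have equal squared gradients. They therefore share a denominator $D_{1,t}$, and
$$
b_{t+1}=b_t-\frac{\gamma\,\hat m^b_t}{D_{1,t}},\qquad
V_{\ell,t+1}=V_{\ell,t}+\frac\gamma{D_{\ell,t}}\sum_{k\le t}p_{t,k}\frac{q_{\ell,k}}{V_{\ell,k}} . \tag{5}
$$
Here $q_\ell/V_\ell$ means $-\partial_{V_\ell}f$. For $\ell\ge2$, the denominator $D_{\ell,t}$ is $\epsilon$ (or $2\epsilon$ when $\ell=K$) plus the $\beta_2$-weighted root mean square of this derivative.

Let $\chi_k$ indicate that example $k$ is noisy, and put $\sigma_k=\chi_ky_k$. Then $\hat m^b_t=\sum_kp_{t,k}g_k^b$, where
$$
g_k^b=\tfrac12\big(\chi_k\tanh(z_k/2)-\sigma_k\big)H_k'(b_k). \tag{6}
$$

We have $|\partial_{V_\ell}f|\le2\prod_{i>\ell}|w_i|$. Downward induction on $\ell$ shows that all $|w_{\ell,t}|$ and all sample gradients are at most $T^A$, for some $A=A(K)$. Thus Lemma B.1(d) applies to every iterate in $\mathcal R$. While the iterates remain in $\mathcal R$, Lemma B.1(c) shows that $V_1$ is nondecreasing and
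$$
V_{1,t+1}-V_{1,t}\le\gamma/(\sqrt n\,D_{1,t}). \tag{7}
$$

Let $r_t$ be the number of consecutive clean examples ending at time $t$, and put $Y_t=\beta_2^{-r_t/2}$. Divide $[3T/4,T]$ into blocks $(t_0,t_0+\tau]$, discarding a remainder. Call a block *rising* if
$$
S_t=\sqrt\delta\sum_{t_0<k\le t}\beta_1^{t_0-k}\sigma_k
$$
satisfies $|S_t|\le1$ on its first third and $S_t\ge5$ on its last third. Let $\mathcal E$ be the event that the following three statements hold.

- **(E1)** On every interval $I$, both of the sequences
$$\frac{g_k^b-\partial_bF(\theta_k)}{J_k},\qquad\big(q_{1,k}-\mathbb E[q_{1,k}\mid\theta_k]\big)\mathbf 1\{\theta_k\in\mathcal R\}$$
have sums of absolute value at most $\lambda\sqrt{|I|}$. Here $0/0=0$.
- **(E2)** All $r_t\le3\lambda$, and $\sum_{t\in I}Y_t\le3\lambda|I|$ for every interval with $|I|\ge\tau$.
- **(E3)** At least a fraction $p_0$ of the blocks are rising, where $p_0>0$ is a small absolute constant.

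**Lemma C.1.** $\mathbb P(\mathcal E^c)\le C/\lambda^2$.

*Proof.* The sequences in (E1) are martingale differences bounded by $2$. By Azuma's inequality, (E1) fails with probability at most $4T^2e^{-\lambda^2/8}$.

For (E2), $\mathbb P(\max_tr_t>3\lambda)\le T2^{-3\lambda}$. Write $Y_t=\sum_{r\ge0}c_r\mathbf 1\{r_t\ge r\}$ with $0\le c_r\le\beta_2^{-r/2}$. Over $\tau$ consecutive times, the sum of the $r$th indicators has mean at most $\tau2^{-r}$ and variance at most $2r\tau2^{-r}$. Since $2\beta_2>1$, the corresponding sum of $Y_t$ has mean at most $C\tau$ and standard deviation at most $C\sqrt\tau$. It exceeds $\lambda\tau$ with probability at most $C/(\lambda^2\tau)$. Take a union bound over a cover of $[1,T]$ by at most $\tau$ consecutive such intervals.

For (E3), the invariance principle shows that $S$, with time rescaled to $[0,1]$, converges to $2^{-1/2}\int_0^se^u\,dB_u$. This process has full support on continuous paths starting at zero. So each block is rising with probability at least some $2p_0>0$. The blocks are independent, and Hoeffding's inequality applies. □

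From now on we argue pathwise on $\mathcal E$.

### C.2 THE LATER LAYERS GROW

**Lemma C.2.** *Suppose $\theta_1,\dots,\theta_t\in\mathcal R$. Fix $\ell\ge2$, and put*
$$V_s=V_{\ell,s},\qquad\Phi_s=\max\{V_s^2,4\},\qquad\bar z_s=\sum_kp_{s,k}|z_k|\le1 .$$

*(i) For $s\le t$, we have $\Phi_{s+1}\ge\Phi_s-4\alpha\bar z_s$. If $|V_s|>2$, this step preserves the sign of $V$.*

*(ii) If $|V_{t_0}|\ge8$ and $t_0+2\tau\le t+1$, then*
$$
\Phi_{t_0+2\tau}\ge\Phi_{t_0}+c\alpha\tau\lambda^{-2}-8\alpha\sum_{t_0\le s<t_0+2\tau}\bar z_s .
$$

*Proof.* By symmetry, consider positive $V$. Let $v>0$, and let $[i,s]$ be the maximal interval ending at $s$ on which $V\ge v$. Either $i=1$, or step $i-1$ increased $V$. In both cases the terms $k<i$ in (5) have a nonnegative sum. Lemma B.1(c) therefore gives
$$
\sum_{k\le s}p_{s,k}\frac{q_{\ell,k}}{V_k}\ge\sum_{k=i}^sp_{s,k}\frac{q_{1,k}}{V_k}-\frac{\bar z_s}v. \tag{8}
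$$

(i) The claim is trivial if $|V_s|\le2$. Otherwise take $v=V_s/2$ to get $V_{s+1}\ge V_s-2\alpha\bar z_s/V_s>0$, and square.

(ii) By (i), $\Phi$ falls by at most $16$ during any $2\tau$ steps. So $V\ge V_{t_0}/2$ throughout the interval. If $V$ reaches $2V_{t_0}$, the net gain is at least $3\cdot64-16$, which suffices.

Otherwise, consider $t_0+\tau\le s<t_0+2\tau$. The last $\tau$ weights $p_{s,k}$ are at least $\delta/4$. By Lemma B.1(d) and (E1), the corresponding values $q_{1,k}$ sum to at least $c\tau\lambda^{-2}$. Also,
$$\epsilon\le D_{\ell,s}\le2\epsilon+(1/16+\beta_2^\tau T^{2A})^{1/2}\le C .$$
Using (8) with $v=V_{t_0}/2$, we obtain
$$
V_{s+1}^2-V_s^2\ge2V_s(V_{s+1}-V_s)\ge c\alpha\lambda^{-2}-8\alpha\bar z_s .
$$
Sum this over the second half of the interval, and use (i) on the first half. □

### C.3 SMALL LEARNING RATES: THE FIRST LAYER FREEZES

Assume (3), that is, $\alpha\bar J\le\delta\lambda^{-6}$. Put $u_s=J_sb_s$. We prove by induction that
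$$
w_{\ell,s}\ge w_0/2\quad\text{for all }\ell,\qquad|u_s|\le\lambda^{-3}. \tag{9}
$$
Suppose (9) holds for $s\le t$. These iterates then lie in $\mathcal R$, and $\bar z_s\le\lambda^{-3}$.

**The weights.** Applying Lemma C.2 to consecutive intervals of $2\tau$ steps gives
$$
V_{\ell,s}^2\ge nw_0^2-1+c\alpha s\lambda^{-2}\qquad(\ell\ge2,\ s\le t+1). \tag{10}
$$
Signs are preserved and $V_1$ is nondecreasing, so the first part of (9) holds at time $t+1$.

Each step changes $\log V_\ell$ by at most $4\alpha/w_0^2$. For $w_0^2\ge8K$, each step thus changes $\log V_\ell$ and $\log J$ by at most $\alpha/2\le\delta/2$. Since $\sum_kp_{s,k}e^{\delta(s-k)/2}\le C$, equation (5) gives $|V_{\ell,s+1}-V_{\ell,s}|\le C\alpha/V_{\ell,s}$. Hence $V_{\ell,s}^2\le nw_0^2+C\alpha T$. The same slow variation gives, for $s\le t$,
$$
J_s\le C_{w_0}\bar J,\qquad|\hat m_s^b|\le CJ_s,\qquad cJ_s/Y_s\le D_{1,s}\le CJ_s. \tag{11}
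$$
The lower bound on $D_{1,s}$ comes from the most recent noisy example, which has $|g_k^b|\ge cJ_k$ by (6). It holds once such an example has been drawn. Before then, for at most $3\lambda$ steps, both $b$ and $\hat m^b$ vanish.

**The noisy direction.** By (11), $|u_{s+1}-u_s|\le C_{w_0}\alpha\bar JY_s$. By (E2) and (3), the total variation of $u$ over at most $2\lambda\tau$ consecutive steps is at most $C_{w_0}\lambda^{-4}\le\lambda^{-3}/4$. This settles the case $|u_t|\le\lambda^{-3}/2$.

Suppose instead that $u_t>\lambda^{-3}/2$; the negative case is symmetric. Since $u_1=0$, we have $t>\lambda\tau+1$, and $u_k\ge\lambda^{-3}/4$ for $t-\lambda\tau\le k\le t$. We split $\hat m_t^b$ into three parts.

- At these recent times, $\partial_bF(\theta_k)\ge cJ_k\lambda^{-3}$. Their contribution is at least $cJ_t\lambda^{-3}$.
- Older true gradients contribute at most $CJ_te^{-\lambda/2}$ in absolute value.
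- For the noise, note that $k\mapsto p_{t,k}J_k$ is increasing. Summation by parts and (E1) bound its contribution by
$$\lambda\sum_kp_{t,k}J_k(t-k+1)^{-1/2}\le C\lambda\sqrt\delta\,J_t .$$

Thus $\hat m_t^b\ge cJ_t\lambda^{-3}$. By (11), $b_t-b_{t+1}\ge c_1\alpha\lambda^{-3}$, with $c_1$ independent of $w_0$. The variation bound gives $u_{t+1}>0$, and so
$$
0<u_{t+1}\le e^{\alpha/2}(1-c_1\alpha J_t)\lambda^{-3}.
$$
We have $J_t\ge w_0$. Fix $w_0=\max\{10,\sqrt{8K},1/c_1\}$. The right side is then at most $\lambda^{-3}$, which completes the induction.

**Freezing.** Since $K\ge3$, inequality (10) gives $J_s\ge c(1+\alpha s/(n\lambda^2))$. Combine (7), (11) and (E2), summing over intervals of length $\tau$:
$$
V_{1,T}\le w_0\sqrt n+1+\frac C{\sqrt n}\sum_{s\le T}\frac{\alpha Y_s}{1+\alpha s/(n\lambda^2)}
\le C\sqrt n+\frac{C\lambda}{\sqrt n}\Big(1+\sum_{i=1}^{\tau}\frac{n\lambda^2}i\Big)\le C\sqrt n\,\lambda^4 .
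$$
Lemma B.1(d) now gives $\|\nabla F(\theta_t)\|\ge c\,n^{-1/2}\lambda^{-6}$ for every $t\le T$. This proves both claims of the theorem under (3).

### C.4 LARGE LEARNING RATES: THE NOISY DIRECTION CANNOT SETTLE

Now let $\alpha\bar J>\delta\lambda^{-6}$. Suppose that $\mathcal S_T(\eta)$ occurs with $\eta=n^{-1/2}\lambda^{-2K-8}$. By Lemma B.1(a), all iterates lie in $\mathcal R$.

If $X\le\lambda^4$, then (7) gives $V_{1,t}\le\sqrt n(w_0+\lambda^4)$. Lemma B.1(d) then contradicts success. So assume $X>\lambda^4$.

**Success forces growth.** We have $\sum_sp_{s,k}\le2+\lambda$. Lemma B.1(b) therefore gives $\sum_s\bar z_s\le C\lambda T\eta$.

At all but $T/\lambda$ times, $\|\nabla F\|\le\lambda\eta$. At those times all $|V_\ell|\ge10$, by Lemma B.1(d). Divide the run into intervals of $2\tau$ steps. If an interval contains such a time, Lemma C.2(i) shows that the next one starts with $|V_\ell|\ge8$. Thus Lemma C.2(ii) applies to all but an $O(1/\lambda)$ fraction of the intervals. Using (i) on the rest, we obtain
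$$
V_{\ell,s}^2\ge c\alpha T\lambda^{-2}\quad(\ell\ge2),\qquad J_s\ge c\lambda^{1-K}\bar J\qquad\text{for all }s\ge T/4. \tag{12}
$$
Here $\Phi_s=V_{\ell,s}^2$, because $c\alpha T\lambda^{-2}\ge c\lambda^2>4$.

Gradients more than $T/4$ steps old have total weight at most $e^{-\sqrt T/5}$ in either moving average, and they have size at most $T^A$. For $s\ge T/2$, equations (5) and (12) therefore show that each step changes $V_\ell$, $\ell\ge2$, by a relative amount $O(\lambda^2/T)$. Consequently $D_{1,s}\le CJ_s$ for $s\ge3T/4$. Moreover, on each block the sign of $H'$ is constant, and $J$ varies by a factor $1+O(\lambda^2\delta)$.

**A rising block.** By (E3), some rising block $(t_0,t_0+\tau]$ satisfies
$$
\sum_{t_0<s\le t_0+\tau}\|\nabla F(\theta_s)\|\le C\tau\eta. \tag{13}
$$
Put $J=J_{t_0}$. Since $K\ge3$, we have $\bar J\ge X$, and so $n\delta^2\bar J^2\ge\alpha\bar J>\delta\lambda^{-6}$. Together with (12), this gives
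$$
J\sqrt\delta\ge c\lambda^{-K-2}n^{-1/2},\qquad\alpha J/\delta\ge c\lambda^{-K-5}. \tag{14}
$$
Assume $H'>0$ on the block; the other sign is symmetric. By (6) and Lemma B.1(b),
$$g_k^b=-\tfrac12J\sigma_k+O\big(\|\nabla F(\theta_k)\|+J\lambda^2\delta\big).$$
The uncorrected momentum $m_s^b=(1-\beta_1^s)\hat m_s^b$ thus satisfies
$$
\beta_1^{t_0-s}m_s^b=m_{t_0}^b-\tfrac12J\sqrt\delta\,S_s+O(\eta+J\lambda^2\delta).
$$
By (14), the error is $o(J\sqrt\delta)$. If $m_{t_0}^b\ge\frac32J\sqrt\delta$, the right side is at least $\frac12J\sqrt\delta$ on the first third of the block. Otherwise it is at most $-\frac12J\sqrt\delta$ on the last third.

In either case, $b$ moves in one direction by at least $c\alpha\sqrt\delta$ per step for a third of the block. Hence $\sum_s|b_s|\ge c\alpha\sqrt\delta\,\tau^2$ over the block. Lemma B.1(b) gives $\|\nabla F(\theta_s)\|\ge cJ^2|b_s|$. By (13) and (14),
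$$
\eta\ge c\,(\alpha J/\delta)(J\sqrt\delta)\ge c\,n^{-1/2}\lambda^{-2K-7}.
$$
This contradicts the choice of $\eta$. So $\mathcal S_T(\eta)\subseteq\mathcal E^c$ for every learning rate in (1), and Lemma C.1 completes the proof. □

## D PROOF OF THEOREM 5.1

**Upper bound.** Let $R=c_2(N/\log N)^{1/(2K)}$ for a small $c_2\le1$. We use Theorem 4.1 with $\epsilon=G_R$, $\rho=0.01$ and $\kappa=0.005$, and return a uniformly random iterate. By Markov's inequality, with probability at least $0.98$ this iterate lies in $B_R$, satisfies the loss bound, and has gradient norm at most $C/R$, for the objective on which Adam is run.

If $n\ge R^2$, then (2) holds with $T=N$, and one pass suffices.

If $n<R^2$, run Adam on the empirical distribution for $T=N^2$ steps, which satisfies (2). Let $\widehat F$ be the empirical objective. The parameter count satisfies $d\le Cn^{K-1}$, and $G_R\le C(R/\sqrt n)^{K-1}$.

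Take a $1/(NG_R)$-net of $B_R$ and a $1/2$-net of the unit sphere. Each has at most $e^{Cd\log N}$ points. Apply Hoeffding's inequality to every directional derivative given by these nets, and extend to $B_R$ by Lemma A.1. With probability at least $0.99$,
$$
\sup_{B_R}\|\nabla\widehat F-\nabla F\|\le CG_R\sqrt{\frac{d\log N}N}\le CR^{K-1}\sqrt{\frac{\log N}N}=\frac{Cc_2^K}R\le\frac{0.005}R .
$$
Integrating along a segment shows that $F(\theta)-F(\theta_1)$ and $\widehat F(\theta)-\widehat F(\theta_1)$ differ by at most $0.005$ on $B_R$. The output is therefore $C/R$-acceptable for $F$.

**Lower bound.** The output of a zero-respecting algorithm lies in $\mathcal C$. Its entries satisfy $|w_\ell|\le N^{A+1}$. Put $\lambda=\log N$ and $\mu=0.01/\sqrt N$.

Suppose that one such point were $\eta$-acceptable for both $F_0$ and $F_\mu$. It lies in $\mathcal R$ by Lemma B.1(a). Since $\eta\le c\lambda^{-2}$ with $c$ small, Lemma B.1(d) gives $|V_\ell|\ge c'/(\lambda^2\eta)$ for every $\ell$. By (4) and Lemma B.1(b),
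$$
2\eta\ge|\partial_bF_\mu-\partial_bF_0|\ge2^{-K-2}\mu J\ge2^{-K-2}\mu\Big(\frac{c'}{\lambda^2\eta\sqrt n}\Big)^{K-1}.
$$
Thus $\eta^K\ge c''\lambda^{-2(K-1)}n^{-(K-1)/2}N^{-1/2}$. This is false when the constant in the definition of $\eta$ is small enough. The two sets of acceptable outputs are therefore disjoint.

The Kullback–Leibler divergence of $\mathcal D_\mu^{\otimes N}$ from $\mathcal D_0^{\otimes N}$ is at most $N\mu^2/2$. By Pinsker's inequality, their total variation distance is at most $0.005$. The two success probabilities thus sum to at most $1.005$, so one of them is at most $0.51$. □
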